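\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ENT}{\mathrm{ENT}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vx}{\boldsymbol{x}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\large Sharp Limits of Annealing in Second-Order Loss Minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order learner should become less uncertain, in expectation, with every observation, and certain in the limit. Bengs, H\"ullermeier and Waegeman found that entropy-regularised losses miss these requirements, and mentioned a possible remedy: let the regularisation parameter $\lambda_N$ decrease with the sample size $N$. We determine how far this remedy goes for the cross-entropy loss, with uncertainty measured by entropy. Without instances, a schedule of order $N^{-s}$ can work for every number of classes $K$ exactly when $1/2\le s\le1$. Below this window lies a forbidden band. It extends from $T_c/N$, where $T_c\approx0.033$, down to $\exp(-\Theta(N^{w}))$, where $we^w=1/e$, and both edges are attained. With two or more instances the window disappears: every valid schedule satisfies $\lambda_N\le\exp(-N^{w_K-o(1)})$, for an exponent $w_K\ge w$ that we determine and show to be optimal. So once there are instances, annealing meets the two requirements only by making the learner grossly overconfident.
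\end{abstract}

\section{Introduction}

A classifier may be unsure about a label because the label is random, or because it has seen too little data. Evidential methods try to express the second, \emph{epistemic}, kind of uncertainty by predicting a distribution $Q$ over class probabilities \citep{sensoy,charpentier}. They are trained on the average of an ordinary loss under $Q$, plus $\lambda$ times the divergence of $Q$ from the uniform distribution.

\citet{bengs22} proposed two tests for such a learner. Its expected uncertainty should decrease with the sample size (A1), and its prediction should converge to a point mass at the ground truth (A2). They argued that the regularised loss fails when $\lambda$ is too small or too large, leaving intermediate values undecided. \citet{shen} corrected the treatment of point masses in that argument and computed the population minimiser, which shows that (A2) fails for every fixed $\lambda>0$; see also \citet{juergens} and \citet{carlotti}. Related negative results concern second-order scoring rules \citep{bengs23} and learning on graphs \citep{meneghini}.

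The failure of (A2) disappears as soon as $\lambda=\lambda_N$ tends to zero with the sample size $N$. \citet[Section~4]{bengs22} mention decreasing schedules, object that they control the uncertainty from outside, and do not analyse them further. The question then becomes which schedules satisfy (A1), an inequality that must hold at every sample size and every ground truth. To our knowledge, this has not been studied. The classical theorem that data reduce expected uncertainty \citep{degroot} averages over the prior, and posterior quantities can behave non-monotonically under a fixed ground truth \citep{hart}. Work on posteriors with a temperature depending on $N$ addresses other, asymptotic properties. In particular, \citet{ray} find a threshold at $\lambda_N\asymp N^{-1/2}$ for the asymptotic normality of the posterior mean.

In this paper, we extend the negative results to arbitrary schedules and show where the extension stops. After describing the mechanism behind the failure of (A1) (Section~\ref{sec:informal}), we give necessary conditions on the schedule together with matching constructions (Section~\ref{sec:formal}). Annealing turns out to repair the loss in the coin tossing scenario of \citet{bengs22}, within sharp limits. A second instance is enough to defeat every polynomial schedule, including the Bayesian choice $\lambda_N=1/N$.

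\section{Setting and Notation}

We use the setting of \citet{bengs22}, with a finite or countable instance space $\cX$ and labels $\cY=\{1,\dots,K\}$, $K\ge2$. The examples $(\vx^{(i)},y^{(i)})$ are drawn independently from a distribution $P$ on $\cX\times\cY$. We write $\Delta_K$ for the probability simplex, $Q_{uni}$ for the uniform distribution on it, and $\ENT$ for differential entropy. Logarithms are natural. Constants in asymptotic notation may depend on $K$ and on the schedule. Appendix~\ref{app:symbols} lists the remaining symbols.

\subsection{Learning with a Schedule}

A \emph{schedule} is a deterministic sequence $\lambda_1,\lambda_2,\ldots>0$, and we put $\beta_N=1/\lambda_N$. Among all maps $H$ from $\cX$ to distributions on $\Delta_K$, the learner minimises
\begin{equation}\label{eq:loss}
\frac1N\sum_{i=1}^N\Big(\E_{\vth\sim H(\vx^{(i)})}\big[-\log\theta_{y^{(i)}}\big]+\lambda_N\,d_{KL}\big(H(\vx^{(i)}),Q_{uni}\big)\Big).
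\end{equation}
Fix a query instance $\vx$ with probability $\mu>0$ and conditional label distribution $\vth^*$. Let $\vn=(n_1,\dots,n_K)$ be the label counts at $\vx$, and $m=\sum_kn_k$. If $m\ge1$, the minimiser predicts
\begin{equation}\label{eq:elm}
Q^{(N)}=\Dir(\boldsymbol 1+\beta_N\vn/m)
\end{equation}
at $\vx$. This is the familiar Gibbs form \citep{bissiri,shen}: the terms of \eqref{eq:loss} involving $Q=H(\vx)$ add up to a positive multiple of $d_{KL}(Q,Q^{(N)})$ plus a constant. If $m=0$, the loss leaves the prediction open, and we take $Q^{(N)}=Q_{uni}$.

\subsection{Special Scenarios}

By \emph{coin tossing} we mean the case $|\cX|=1$, for any $K$. Here $m=N$, and \eqref{eq:elm} is the posterior in which each observation has weight $\eta_N=\beta_N/N$. Its temperature is $1/\eta_N=N\lambda_N$. Thus $\lambda_N=1/N$ is ordinary Bayesian inference, and smaller values give what is often called a cold posterior \citep{wenzel}. By \emph{classification} we mean the case $|\cX|\ge2$, in which $\mu$ can be any number in $(0,1]$.

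\section{Annealing the Regulariser}\label{sec:informal}

This section is informal and explains where the bounds come from. Decreasing entropy is the same as increasing
\[
I(\beta,\vp)=d_{KL}\big(\Dir(\boldsymbol 1+\beta\vp),Q_{uni}\big)=\ENT(Q_{uni})-\ENT\big(\Dir(\boldsymbol 1+\beta\vp)\big).
\]
Suppose that $D$ classes have been observed and $\beta$ is large. The prediction has width of order $\beta^{-1/2}$ in the $D-1$ directions between observed classes, but of order $\beta^{-1}$ in the $K-D$ directions of unobserved ones. Hence
\begin{equation}\label{eq:heur}
I(\beta,\vp)\approx\tfrac12(2K-1-D)\log\beta .
\end{equation}
The first occurrence of a class therefore \emph{raises} the entropy by about $\frac12\log\beta$. The schedule has to compensate by lowering $\lambda$, which makes the next such jump larger.

\subsection{Rare Classes}

Take coin tossing with $K=2$, and a class whose expected count $t=N\theta_1^*$ is of order one. For very large $\beta_N$, the expectation of \eqref{eq:heur} is about $\frac12(1+e^{-t})\log\beta_N$. Since $t$ grows in proportion to $N$, this can only increase if
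\[
\frac{d\log\log\beta_N}{d\log N}\ge\frac{te^{-t}}{1+e^{-t}} .
\]
Every $t$ occurs for some ground truth, so we expect $\log\beta_N$ to grow at least like $N^w$, where
\begin{equation}\label{eq:w}
w=\max_{t>0}\frac{te^{-t}}{1+e^{-t}}=0.2784\ldots
\end{equation}
Differentiation shows that $we^w=1/e$ and that the maximum is at $t=1+w$.

This runaway starts only below a critical temperature. To define it, let $\psi$ be the digamma function, let $Z_t$ be Poisson with mean $t$, and put
\begin{align*}
h(x)&=\log\Gamma(1+x)-x\psi(1+x)+x,\\
G_\eta(j)&=j\big[h(\eta j)-h(\eta(j-1))\big]\quad(j\ge1),\qquad G_\eta(0)=0,\\
\Phi(\eta)&=\sup_{t>0}\E\,G_\eta(Z_t).
\end{align*}
At a constant weight $\eta$, a rare class adds up to $\Phi(\eta)$ to the expected entropy per unit of $\log N$, while contraction removes $1$. The equation $\Phi(\eta)=1$ has a unique solution $\eta_c$ (Lemma~\ref{lem:G}), and we set $T_c=1/\eta_c$. Evaluating the series gives $T_c\approx0.033$; no proof uses this numerical value.

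\subsection{Rare Instances}

In classification, an observation at $\vx$ has weight $\beta_N/m$. At a rare instance $m$ is small even though $N$ is large, so every schedule tending to zero is locally too cold. If the counts are Poisson with means $\vt=(t_1,\dots,t_K)$ and $|\vt|=\sum_kt_k$, the expected divergence is about $\frac12f(\vt)\log\beta_N$, where
\[
f(\vt)=K-1+\sum_ke^{-t_k}-(2K-1)e^{-|\vt|}.
\]
The rate at which $f$ falls as the sample grows is
\[
\varphi(\vt)=-\frac{d}{d\rho}f(\rho\vt)\Big|_{\rho=1}=\sum_kt_ke^{-t_k}-(2K-1)|\vt|e^{-|\vt|},
\]
and the counterpart of \eqref{eq:w} is
\begin{equation}\label{eq:wK}
w_K=\sup_{\vt\in(0,\infty)^K}\varphi(\vt)/f(\vt).
\end{equation}

\section{Formal Results}\label{sec:formal}

We apply Definition~1 of \citet{bengs22} at each instance, with the uncertainty measure that they give as their example.

\begin{definition}
A schedule is \emph{appropriate} for $\cX$ and $K$ if the following hold for every $P$ and every instance of positive probability:
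\begin{itemize}
\item[(A1)] $\E\,\ENT(Q^{(N)})$ is non-increasing in $N$ and not constant.
\item[(A2)] $Q^{(N)}$ converges weakly to $\delta_{\vth^*}$, in probability.
\end{itemize}
\end{definition}

Condition (A2) holds if and only if $\lambda_N\to0$. Indeed, \eqref{eq:elm} has mean $(\boldsymbol 1+\beta_N\vn/m)/(K+\beta_N)$, and its variances are at most $\lambda_N$. They stay away from zero along any subsequence on which $\beta_N$ is bounded.

\paragraph{Coin Tossing.}
Our first theorem confines the schedule from both sides (see Appendix~\ref{app:nec} for the proof). It assumes no regularity of the sequence $\lambda_N$.

\begin{theorem}\label{thm:nec}
Every schedule that is appropriate for coin tossing with $K$ classes has the following properties.
\begin{itemize}
\item[(i)] It is strictly decreasing. In fact, if $\lambda_{N+1}\ge\lambda_N$, the expected entropy strictly increases from $N$ to $N+1$ for every $\vth^*$ that is not a vertex of $\Delta_K$.
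\item[(ii)] $\lambda_N\le(1+\lambda_1)\sqrt{2/N+2/K}$ for all $N$.
\item[(iii)] Either $\liminf_NN\lambda_N\ge T_c$, or there is $c>0$ such that $\lambda_N\le\exp(-cN^w)$ for all large $N$.
\end{itemize}
\end{theorem}

By (i), a constant $\lambda$ does the opposite of what (A1) asks at every step $N\ge1$. The next theorem shows that the order of (ii), the constant $T_c$ and the exponent $w$ are all optimal (Appendix~\ref{app:suff}).

\begin{theorem}\label{thm:suff}
For coin tossing with any $K\ge2$, the following are appropriate, and the expected entropy strictly decreases at every step:
\begin{itemize}
\item[(i)] every schedule with $\lambda_N\ge17/N$ for which $\sqrt N\lambda_N$ is non-increasing;
\item[(ii)] $\lambda_N=\sqrt{72/N+\varepsilon_N}$, for any non-increasing $\varepsilon_N\to0$ with $\varepsilon_N=217/N$ for $N\le289K$;
\item[(iii)] the Bayesian schedule $\lambda_N=1/N$;
\item[(iv)] some schedule with $N\lambda_N\to T_c$;
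\item[(v)] some schedule with $\log(1/\lambda_N)=\Theta(N^w)$.
\end{itemize}
\end{theorem}

In (ii), $\lambda_1=17$, and $\varepsilon_N$ may stay at $217/(289K)$ for as long as one likes. This matches Theorem~\ref{thm:nec}(ii) up to an absolute constant on any finite range of $N$.

\paragraph{Classification.}
With more than one instance, only stretched-exponential or faster schedules survive (Appendix~\ref{app:inst}).

\begin{theorem}\label{thm:inst}
Let $|\cX|\ge2$. The exponent \eqref{eq:wK} satisfies $w\le w_K\le\frac K{K-1}w$. Every appropriate schedule satisfies
\[
\lambda_N\le\exp\big(-N^{w_K-o(1)}\big),
\]
and some schedule with $\lambda_N=\exp(-N^{w_K+o(1)})$ is appropriate. If $\cX$ is infinite, the displayed bound holds even when (A1) is only required on average over a test instance drawn from $P$.
\end{theorem}

The three theorems settle the case of power laws.

\begin{corollary}
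Let $s\in\mathbb R$. There is $\lambda>0$ such that $\lambda_N=\lambda N^{-s}$ is appropriate for coin tossing with every $K$ if and only if $1/2\le s\le1$. If $|\cX|\ge2$, no such schedule is appropriate for any $K$.
\end{corollary}

Here $s<1/2$ is excluded by Theorem~\ref{thm:nec}(ii) with $K=N$, and $s>1$ by Theorem~\ref{thm:nec}(iii). In between, $\lambda=17$ works.

\paragraph{Discussion.}
The distribution that violates (A1) depends on the sample size at which the violation occurs, as the definition allows. In classification, the violation can be arbitrarily large. Take $K=2$, fair labels, $\lambda_N=\lambda N^{-s}$ with $s>0$, and an instance of probability $(2\log3)/N$. Doubling the sample from $N$ to $2N$ moves $f$ from $4/3$ to $32/27$. By \eqref{eq:expansion} below, the expected entropy at this instance \emph{rises} by $(2s/27+o(1))\log N$.

The schedules that Theorem~\ref{thm:inst} leaves are useless for inference. By Chebyshev's inequality, an equal-tailed credible interval of fixed level for $\theta_1$ lies within $O(\sqrt{\lambda_N})$ of $n_1/m$. For $0<\theta_1^*<1$, the central limit theorem then shows that its coverage tends to zero whenever $N\lambda_N\to0$. So in classification, every schedule violates (A1), violates (A2), or has asymptotic coverage zero.

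The obstruction comes from using one $\lambda_N$ at all instances. If the parameter at $\vx$ is $\lambda_m$, with $m$ the \emph{local} sample size, then any schedule that is appropriate for coin tossing gives (A1) and (A2) on every $\cX$. To see this, condition on $m$, which increases stochastically with $N$. This supports the use of local pseudo-counts by \citet{charpentier} and \citet{carlotti}, who motivate them by distribution awareness and consistency.

\section{Conclusion}

We have determined how far the criticism of regularised second-order losses extends when the regularisation may depend on the sample size. For coin tossing, it extends to schedules that decay too slowly and to a band of overly cold ones, with a window of appropriate schedules in between. For classification, it extends to every schedule short of a stretched-exponential collapse, whose exponent is $w_K$.

Our results concern the cross-entropy loss, the uniform prior and an unrestricted hypothesis space. They also use entropy as the measure of uncertainty, through the logarithmic term in \eqref{eq:heur}. We make no claim for the Brier score or for measures such as mutual information, where the admissible schedules may be different.

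\begin{thebibliography}{99}\small
\bibitem[Bengs et~al.(2022)]{bengs22} V.~Bengs, E.~H\"ullermeier, W.~Waegeman. Pitfalls of epistemic uncertainty quantification through loss minimisation. \emph{NeurIPS}, 2022. arXiv:2203.06102.
\bibitem[Bengs et~al.(2023)]{bengs23} V.~Bengs, E.~H\"ullermeier, W.~Waegeman. On second-order scoring rules for epistemic uncertainty quantification. \emph{ICML}, 2023. arXiv:2301.12736.
\bibitem[Bissiri et~al.(2016)]{bissiri} P.~Bissiri, C.~Holmes, S.~Walker. A general framework for updating belief distributions. \emph{J.\ R.\ Stat.\ Soc.\ B} 78, 2016.
\bibitem[Carlotti et~al.(2026)]{carlotti} P.~Carlotti, N.~Gligi\'c, A.~Farahi. Density-informed pseudo-counts for calibrated evidential deep learning. arXiv:2602.01477, 2026.
\bibitem[Charpentier et~al.(2020)]{charpentier} B.~Charpentier, D.~Z\"ugner, S.~G\"unnemann. Posterior network: Uncertainty estimation without OOD samples via density-based pseudo-counts. \emph{NeurIPS}, 2020.
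\bibitem[DeGroot(1962)]{degroot} M.~DeGroot. Uncertainty, information, and sequential experiments. \emph{Ann.\ Math.\ Statist.} 33, 1962.
\bibitem[Good(1953)]{good} I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 1953.
\bibitem[Hart and Rinott(2022)]{hart} S.~Hart, Y.~Rinott. Posterior probabilities: Nonmonotonicity, asymptotic rates, log-concavity, and Tur\'an's inequality. arXiv:2209.11728, 2022.
\bibitem[J\"urgens et~al.(2024)]{juergens} M.~J\"urgens, N.~Meinert, V.~Bengs, E.~H\"ullermeier, W.~Waegeman. Is epistemic uncertainty faithfully represented by evidential deep learning methods? \emph{ICML}, 2024. arXiv:2402.09056.
\bibitem[Karlin and Novikoff(1963)]{karlin} S.~Karlin, A.~Novikoff. Generalized convex inequalities. \emph{Pacific J.\ Math.} 13, 1963.
\bibitem[Meneghini et~al.(2026)]{meneghini} E.~Meneghini, F.~Ferrini, B.~Lepri, A.~Passerini, V.~Lachi. Rethinking epistemic uncertainty in node classification through information growth. arXiv:2610.03418, 2026.
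\bibitem[Ray et~al.(2026)]{ray} R.~Ray, M.~Avella Medina, C.~Rush. Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122, 2026.
\bibitem[Sensoy et~al.(2018)]{sensoy} M.~Sensoy, L.~Kaplan, M.~Kandemir. Evidential deep learning to quantify classification uncertainty. \emph{NeurIPS}, 2018.
\bibitem[Shen et~al.(2024)]{shen} M.~Shen, J.~J.~Ryu, S.~Ghosh, Y.~Bu, P.~Sattigeri, S.~Das, G.~Wornell. Are uncertainty quantification capabilities of evidential deep learning a mirage? \emph{NeurIPS}, 2024. arXiv:2402.06160.
\bibitem[Temple(1954)]{temple} W.~B.~Temple. Stieltjes integral representation of convex functions. \emph{Duke Math.\ J.} 21, 1954.
\bibitem[Wenzel et~al.(2020)]{wenzel} F.~Wenzel et al. How good is the Bayes posterior in deep neural networks really? \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{List of Symbols}\label{app:symbols}

\begin{center}
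\begin{tabular}{l|l}
\hline
$M$ & $N+1$\\
$\vn,\vn'$ & in coin tossing, the counts after $N$ and after $M$ observations\\
$g_a(x),\ h_a(x)$ & $1-x\psi'(a+x)$ and $\int_0^xg_a$; we write $g=g_1$ and note that $h=h_1$\\
$V(\beta,\vp)$ & $\beta\,\partial_\beta I(\beta,\vp)$\\
$D(\vp)$ & number of non-zero coordinates of $\vp$\\
$J_N(\beta),\ d_N$ & $\E I(\beta,\vn/N)$ and $\E[2K-1-D(\vn)]$ in coin tossing, with $J_0=d_0=0$\\
$F_N(\beta),\ f_N$ & $\E J_m(\beta)$ and $\E d_m$, where $m\sim\Bin(N,\mu)$\\
\hline
\end{tabular}
\end{center}
Monotonicity in (A1) says that $F_N(\beta_N)$ is non-decreasing, and $F_N=J_N$ for coin tossing. The step from $N=0$ to $N=1$ is always strict, so we consider $N\ge1$. With $q_k=\mu\theta_k^*$,
\begin{equation}\label{eq:fN}
f_N=K-1+\sum_k(1-q_k)^N-(2K-1)(1-\mu)^N\ \ge\ 1-(1-\mu)^N,
\end{equation}
where the inequality holds because $d_m\ge1$ for $m\ge1$. In the Poisson limit it gives $f(\vt)\ge1-e^{-|\vt|}$.

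\section{The Entropy of the Dirichlet Distribution}

The standard formula for the entropy of a Dirichlet distribution can be written as
\begin{equation}\label{eq:I}
I(\beta,\vp)=h_K(\beta)-\sum_kh(\beta p_k),
\end{equation}
since $h_a(x)=\log\Gamma(a+x)-\log\Gamma(a)-x\psi(a+x)+x$.

\begin{lemma}\label{lem:g}
The function $g$ is positive, strictly decreasing and convex, with $g(0)=1$ and $g'\ge-2$. The function $xg(x)$ is strictly increasing. For $a\ge1$ and $x>0$,
\begin{equation}\label{eq:g}
g_a(x)>\frac{a-\frac12}{a-\frac12+x},\qquad a-\frac12-\frac{a^2}x\le xg_a(x)\le a-\frac12,\qquad g(x)\le\frac1{1+3x/2}.
\end{equation}
In particular, $\frac12\log x\le h(x)\le1+\frac12\log x$ for $x\ge1$.
\end{lemma}

\begin{proof}
The function $\kappa(u)=u/(e^u-1)=\frac u2\coth\frac u2-\frac u2$ decreases from $1$ to $0$ on $(0,\infty)$. It is strictly convex, because $(v\coth v)''=2(v\coth v-1)/\sinh^2v>0$. Integrating $\psi'(1+x)=\int_0^\infty\kappa(u)e^{-xu}du$ by parts gives
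\[
g(x)=\int_0^\infty-\kappa'(u)e^{-xu}\,du,\qquad xg(x)=\int_0^\infty-\kappa'(v/x)e^{-v}\,dv .
\]
Together with $g'(0)=-\pi^2/6$, this proves the claims on $g$ and $xg(x)$.

The trapezoidal and midpoint rules applied to $\psi'(z)=\sum_{i\ge0}(z+i)^{-2}$ give
\[
\frac1{z-1/3}\le\frac1z+\frac1{2z^2}<\psi'(z)<\frac1{z-1/2}\qquad(z\ge1).
\]
The upper bound yields both lower bounds in \eqref{eq:g}, and the leftmost term yields the bound on $g$. The second term gives $xg_a(x)\le ay-y^2/2\le a-\frac12$, where $y=x/(a+x)\in(0,1)$. Finally, integrate $1/(1+2x)\le g(x)\le\min\{1,1/(2x)\}$.
\end{proof}

\begin{lemma}\label{lem:G}
For $j\ge1$, $G_\eta(j)$ is positive and strictly increasing in $\eta$. We have $G_\eta(1)=h(\eta)$, $G_\eta(j)\le\log2$ for $j\ge2$, and $G_\eta(j)\to\frac12$ as $j\to\infty$. There is a unique $\eta_c$ with $\Phi(\eta_c)=1$. Below it $\frac12\le\Phi<1$, and above it $\Phi>1$.
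\end{lemma}

\begin{proof}
The claims on $G_\eta$ follow from $G_\eta(j)=j\int_{j-1}^j\eta s\,g(\eta s)\,ds/s$, because $xg(x)$ increases to $\frac12$. The same formula shows that $G_\eta(j)/\eta$ decreases in $\eta$. So $\Phi(\eta)$ is non-decreasing and $\Phi(\eta)/\eta$ is non-increasing, which makes $\Phi$ continuous. Also $\Phi(1)\le\max\{h(1),\log2\}<1$, and $\Phi(\eta)\ge h(\eta)/e\to\infty$. The function $t\mapsto\E G_\eta(Z_t)$ tends to $0$ at $0$ and to $\frac12$ at $\infty$. Thus $\Phi\ge\frac12$. Wherever $\Phi>\frac12$, the supremum is attained, so $\Phi$ is strictly increasing there.
\end{proof}

\subsection{Lowering the Regularisation}

\begin{lemma}\label{lem:V}
For all $\beta>0$ and $\vp\in\Delta_K$,
\begin{gather}
\frac{K\beta^2}{12(K+\beta)^2}\le V(\beta,\vp)\le K,\label{eq:V1}\\
-\frac{K^2}\beta\le V(\beta,\vp)-\frac{2K-1-D(\vp)}2\le\sum_{k:\,p_k>0}\frac1{\beta p_k}.\label{eq:V2}
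\end{gather}
In particular, $I$ is strictly increasing in $\beta$. Moreover, for $\beta\ge1$,
\begin{equation}\label{eq:expansion}
\big|F_N(\beta)-\tfrac12f_N\log\beta\big|\le1+K^2+KN\mu .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:I}, $V=\beta g_K(\beta)-\sum_k\beta p_kg(\beta p_k)$. So \eqref{eq:V2} and $V\le K$ follow from \eqref{eq:g}. By concavity,
\begin{equation}\label{eq:jensen}
\sum_k\frac{p_k}{1+cp_k}\le\frac1{1+c/K}\qquad(c\ge0).
\end{equation}
With $c=3\beta/2$ and \eqref{eq:g}, this gives
\[
V\ge\beta\Big(\frac{K-\frac12}{K-\frac12+\beta}-\frac{2K/3}{2K/3+\beta}\Big)\ge\frac{(K/3-\frac12)\beta^2}{(K+\beta)^2},
\]
and $K/3-\frac12\ge K/12$. For $\vp=\vn/m$, the right side of \eqref{eq:V2} is at most $Km/\beta$. To obtain \eqref{eq:expansion}, integrate \eqref{eq:V2} against $d\beta/\beta$ starting from $1$, use $0\le I(1,\vp)\le h_K(1)\le1$, and take expectations.
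\end{proof}

\subsection{Adding an Observation}

The first inequality below is the monotonicity of Bernstein polynomials of a concave function \citep{temple}.

\begin{lemma}\label{lem:step}
In coin tossing, the following hold.
\begin{itemize}
\item[(a)] $0\le J_N(\beta)-J_M(\beta)<\beta^2/(NM)$, and the first inequality is strict unless $\vth^*$ is a vertex.
\item[(b)] $B_N(\eta):=M\big[J_N(\eta N)-J_M(\eta M)\big]=\sum_k\E G_\eta(n_k')-M\int_{\eta N}^{\eta M}g_K$.
\item[(c)] $J_m(\beta)-J_{m+1}(\beta)\le\frac12(d_m-d_{m+1})\log\beta+\frac{K^2}{m+1}$ for all $\beta\ge1$ and $m\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\vn'$, the last label is $k$ with probability $n_k'/M$. Hence
\[
\E\big[\vn/N\mid\vn'\big]=\vn'/M,\qquad \E\big[h(\eta n_k')-h(\eta n_k)\mid\vn'\big]=G_\eta(n_k')/M .
\]
The second identity and \eqref{eq:I} give (b).

For (a), apply Jensen's inequality to the first identity. The function $h$ is strictly concave, and $\vn$ is not determined by $\vn'$ once two classes have occurred. This gives the lower bound and its strictness. Since $h(x)+x^2$ is convex,
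\[
J_N(\beta)-J_M(\beta)\le\beta^2\big(\E\|\vn/N\|_2^2-\E\|\vn'/M\|_2^2\big)=\beta^2\,\frac{1-\|\vth^*\|_2^2}{NM}.
\]

For (c) with $m=N\ge1$, put $\eta=\beta/N$. As $h$ is increasing,
\[
J_N(\beta)-J_M(\beta)\le\sum_k\E\big[h(\eta n_k')-h(\eta n_k)\big]=\frac1M\sum_k\E G_\eta(n_k')\le\frac KM+\frac{\log\beta}{2M}\sum_k\Pr(n_k'=1).
\]
The last step uses $G_\eta(1)\le h(\beta)\le1+\frac12\log\beta$ and $G_\eta(j)\le1$ for $j\ne1$. As in \citet{good}, $\frac1M\sum_k\Pr(n_k'=1)$ is the probability that the last label is new, which equals $d_N-d_M$. For $m=0$, integrating \eqref{eq:V2} gives $J_1(\beta)\ge\frac12d_1\log\beta-K^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Part (i) follows from Lemma~\ref{lem:step}(a), since $J_M$ is increasing.

For (ii), let $\vth^*$ be uniform. We have $h_K(\beta)\le\beta$ and $h(x)\ge x-x^2$, so $I(\beta,\vp)\le\beta^2\|\vp\|_2^2$. Thus $J_N(\beta_N)\le\beta_N^2(1/N+1/K)$. On the other hand, $g_K(x)-g(x)\ge g_2(x)-g(x)=x/(1+x)^2$, so
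\[
J_1(\beta_1)=\int_0^{\beta_1}(g_K-g)\ge\frac{\beta_1^2}{2(1+\beta_1)^2}=\frac1{2(1+\lambda_1)^2}.
\]
The claim follows from $J_N(\beta_N)\ge J_1(\beta_1)$.

For (iii), suppose that $\limsup_N\eta_N>\eta_c$, and put $\ell_N=\log\eta_N$. It suffices to show $\ell_N\ge cN^w$ for large $N$. At step $N$, we apply (A1) to
\[
\vth^*=\big(t/M,\dots,t/M,\,1-(K-1)t/M\big),
\]
with $t>0$ fixed and $N$ large. The inequality $J_M(\eta_MM)\ge J_N(\eta_NN)$, Lemma~\ref{lem:step}(b) and \eqref{eq:g} give
\begin{equation}\label{eq:key}
M\int_{\eta_N}^{\eta_M}\E V\big(uM,\vn'/M\big)\frac{du}u\ \ge\ B_N(\eta_N)\ \ge\ \sum_k\E G_{\eta_N}(n_k')-\Big(K-\frac12\Big)\frac MN .
\end{equation}

\emph{Step 1: $\eta_N$ grows at least polynomially.}
Choose $\bar\eta$ strictly between $\eta_c$ and $\limsup_N\eta_N$. By Lemma~\ref{lem:G}, there are $t>0$ and $\epsilon\in(0,1)$ with $\E G_{\bar\eta}(Z_t)>1+\epsilon$. As $N\to\infty$, each of the first $K-1$ counts converges in law to $Z_t$, and the last tends to infinity in probability. Since $G_{\bar\eta}$ is bounded, the right side of \eqref{eq:key}, with $\bar\eta$ in place of $\eta_N$, converges to
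\[
(K-1)\big(\E G_{\bar\eta}(Z_t)-1\big)>\epsilon .
\]
Now $G_\eta$ increases with $\eta$, and $0<V\le K$. So there is $N_0$ such that $N\ge N_0$ and $\eta_N\ge\bar\eta$ imply $\ell_M\ge\ell_N+\epsilon/(KM)$. The premise holds for some $N$, and then by induction for all later ones. Hence $\eta_N\ge c_1N^\delta$ for large $N$, with $\delta=\epsilon/K$ and $c_1>0$.

\emph{Step 2: $\ell_N$ grows at least like $N^w$.}
Now take $t=1+w$. Then $a_N:=\Pr(n_1'=1)=te^{-t}+O(1/N)$, which exceeds $1/4$ for large $N$. Keeping only the counts equal to one in the first $K-1$ classes, the right side of \eqref{eq:key} is at least
\[
\tfrac12(K-1)a_N\ell_N-2K\ge\tfrac12(K-1)a_N(\ell_N-32).
\]
For $u\ge\eta_N$, \eqref{eq:V2}, \eqref{eq:fN} and Step 1 give
\[
\E V(uM,\vn'/M)\le\tfrac12d_M+K/u\le\tfrac12(K-1)(1+e^{-t})+O(N^{-\delta}).
\]
For large $N$ we have $\ell_M>\ell_N>32$. Inserting both bounds into \eqref{eq:key} and using \eqref{eq:w},
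\[
\ell_M-32\ge(\ell_N-32)\Big(1+\frac{w-O(N^{-\delta})}M\Big).
\]
The errors $O(N^{-1-\delta})$ are summable, so multiplying these inequalities gives $\ell_N\ge cN^w$. \qed

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

All the schedules tend to zero, so it remains to prove $J_M(\beta_M)>J_N(\beta_N)$ for all $N\ge1$ and all $\vth^*$.

\subsection{Part (i)}

Put $\beta=\beta_N$, $\eta=\beta/N\le1/17$ and $\sigma=\sqrt{M/N}$. Since $\beta_M\ge\sigma\beta$, it suffices to show $J_M(\sigma\beta)>J_N(\beta)$. Note that $\sigma\beta/M=\eta/\sigma$. For any function $u$ with $u(0)=0$, binomial counts satisfy
\[
\E u(n_k')-\E u(n_k)=\theta_k^*\,\E\big[u(n_k+1)-u(n_k)\big],\qquad \E u(n_k')=M\theta_k^*\,\E\frac{u(n_k+1)}{n_k+1}.
\]
Apply the first identity to $u(j)=h(\eta j)$, the second to $u(j)=h(\eta j)-h(\eta j/\sigma)$, and subtract. This gives $\E h(\eta n_k'/\sigma)-\E h(\eta n_k)=\theta_k^*\,\E A(n_k)$, where
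\[
A(j)=\int_{\eta j}^{\eta(j+1)}g\ -\ \frac M{j+1}\int_{\eta(j+1)/\sigma}^{\eta(j+1)}g .
\]
We claim that
\begin{equation}\label{eq:cut}
A(j)\le\int_\beta^{\sigma\beta}g(bj/N)\,db\qquad(0\le j\le N).
\end{equation}
The proof is a sign-change argument in the manner of \citet{karlin}. Let $\nu_0$ be Lebesgue measure on $[\eta j,\eta(j+1)]$. Let $\nu$ spread
\begin{itemize}
\item mass $\eta N(\sigma-1)$ uniformly on $[\eta j,\sigma\eta j]$, which is a point if $j=0$, and
\item mass $\eta N\sigma(\sigma-1)$ uniformly on $[\eta(j+1)/\sigma,\eta(j+1)]$.
\end{itemize}
Then \eqref{eq:cut} says $\int g\,d\nu_0\le\int g\,d\nu$. For $j=N$, the two measures coincide. Let $j<N$. Since $N(\sigma^2-1)=1$, both measures have mass $\eta$ and first moment $\eta^2(2j+1)/2$. The two intervals are separated by a gap, because $\sigma^2j<j+1$. On them, $\nu$ has density $N/j\ge1$ (or an atom) and $M/(j+1)\ge1$, respectively. So $\nu-\nu_0$ is non-positive in the gap and non-negative outside it. Let $l$ be the affine function that agrees with $g$ at the ends of the gap. By convexity, $g-l$ has the same sign pattern as $\nu-\nu_0$. Hence $\int g\,d(\nu-\nu_0)=\int(g-l)\,d(\nu-\nu_0)\ge0$, proving \eqref{eq:cut}.

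By \eqref{eq:I} and \eqref{eq:cut},
\begin{equation}\label{eq:sqrt}
J_M(\sigma\beta)-J_N(\beta)\ge\int_\beta^{\sigma\beta}\Big(g_K(b)-\sum_k\theta_k^*\,\E g(bn_k/N)\Big)db .
\end{equation}
Fix $b$ in this range and put $v=3b/(2N)\le3\sqrt2/34<1/8$. By \eqref{eq:g}, $\E g(bn_k/N)\le e_k:=\E(1+vn_k)^{-1}$. Let $n_k''\le n_k$ be the count after $N-1$ observations. Then
\[
1-e_k=\E\frac{vn_k}{1+vn_k}=vN\theta_k^*\,\E\frac1{1+v+vn_k''}\ge\frac{vN\theta_k^*}{1+v}\,e_k\ge\frac43\,b\,\theta_k^*e_k .
\]
With \eqref{eq:jensen}, $3K/4\le K-\frac12$ and \eqref{eq:g}, we obtain
\[
\sum_k\theta_k^*e_k\le\frac1{1+4b/(3K)}\le\frac{K-\frac12}{K-\frac12+b}<g_K(b).
\]
So the integrand in \eqref{eq:sqrt} is positive.

\subsection{Part (ii)}

For $N\le289K$ we have $\lambda_N=17/\sqrt N$, so the steps $N<289K$ are covered by the proof of (i). For $N\ge289K$ we have $\beta_N\ge\sqrt K$ and $\lambda_N^2-\lambda_M^2\ge72/(NM)$. By \eqref{eq:V1}, $V\ge\frac1{12}(1+K^{-1/2})^{-2}\ge\frac1{36}$ whenever $\beta\ge\sqrt K$. Hence
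\[
J_M(\beta_M)-J_M(\beta_N)\ge\frac1{72}\log\frac{\lambda_N^2}{\lambda_M^2}\ge\frac1{72}\Big(1-\frac{\lambda_M^2}{\lambda_N^2}\Big)\ge\frac{\beta_N^2}{NM},
\]
and Lemma~\ref{lem:step}(a) completes the step.

\subsection{Part (iii)}

We show $B_N(1)<0$. The standard bound $\psi(x)>\log x-\frac1{2x}-\frac1{12x^2}$ gives $G_1(j)=j(\log j-\psi(j))\le\frac7{12}$ for $j\ge1$. Put $z=1-1/K$ and $S=\frac1M\sum_{i=0}^Nz^i$. By concavity, $\E D(\vn')\le K(1-z^M)=MS$. By \eqref{eq:g} and the midpoint rule, $\int_N^Mg_K>(K-\frac12)/(K+N)$. So it suffices to prove
\begin{equation}\label{eq:bayes}
\tfrac7{12}(K+N)S\le K-\tfrac12 .
\end{equation}
For $K=2$, this reads $(1-2^{-M})(1+1/M)\le9/7$. The left side is $9/8$ for $M=2$, $7/6$ for $M=3$, and at most $5/4$ afterwards.

Let $K\ge3$. Clearly $S\le K/M$. Chebyshev's sum inequality gives
\[
1-S=\frac1{KM}\sum_{i=0}^N(N-i)z^i\ge\frac N{2K}S,
\]
so also $S\le2K/(2K+N)$. Using the first bound for $N\ge2K-2$ and the second otherwise, we get $(K+N)S\le K(3K-2)/(2K-1)$. Then \eqref{eq:bayes} follows from $3K^2-10K+6\ge0$.

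\subsection{Part (iv)}

Fix $\eta<\eta_c$. We claim that there is $N_0(\eta)$ such that $B_N(\eta)<0$ for all $N\ge N_0(\eta)$ and all $\vth^*$. Otherwise, take a sequence of counterexamples with $N\to\infty$ and $M\theta_k^*\to t_k\in[0,\infty]$ for each $k$. Then $\E G_\eta(n_k')$ converges to $\E G_\eta(Z_{t_k})$ if $t_k<\infty$, and to $\frac12$ otherwise. Each limit is at most $\Phi(\eta)$, and at least one $t_k$ is infinite. Moreover, $M\int_{\eta N}^{\eta M}g_K\to K-\frac12$ by \eqref{eq:g}. Hence $\limsup B_N(\eta)\le(K-1)(\Phi(\eta)-1)<0$, a contradiction.

Choose $1/17=\eta^{(0)}<\eta^{(1)}<\cdots$ converging to $\eta_c$. Start with $\eta_N=\eta^{(0)}$, which is covered by (i), and switch to $\eta^{(i)}$ at increasing times, each beyond $N_0(\eta^{(i)})$. A switch only increases $J_M(\beta_M)$, so every step is strict.

\subsection{Part (v)}

The following construction is also used for Theorem~\ref{thm:inst}.

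\begin{lemma}\label{lem:fast}
Given numbers $r_N\ge w$, define a schedule by $\beta_N=e^{\Lambda_N}$, where
\[
\Lambda_1=\log(4K^2),\qquad\Lambda_M=\Lambda_N+(r_N\Lambda_N+3K^2)/N .
\]
Then $\Lambda_N=\Theta\big(\prod_{i<N}(1+r_i/i)\big)$. Moreover, $F_M(\beta_M)>F_N(\beta_N)$ for every $(\mu,\vth^*)$ that satisfies $M(f_N-f_M)\le r_Nf_M$.
\end{lemma}

\begin{proof}
In step $N$, the number $\Lambda_N$ grows by a factor of at least $1+r_N/N$, and $\Lambda_N+3K^2/w$ by a factor of at most $1+r_N/N$. This gives the order of $\Lambda_N$. Also $\Lambda_M-\Lambda_N\ge\log(M/N)$, so $\beta_N\ge4K^2N$ and $1-2K^2/\beta_N\ge N/M$.

The new example falls on $\vx$ with probability $\mu$. For $m\sim\Bin(N,\mu)$, \eqref{eq:fN} gives $\mu\,\E\frac1{m+1}=(1-(1-\mu)^M)/M\le f_M/M$. So by Lemma~\ref{lem:step}(c),
\begin{align*}
F_N(\beta_N)-F_M(\beta_N)&=\mu\,\E\big[J_m(\beta_N)-J_{m+1}(\beta_N)\big]\\
&\le\tfrac12(f_N-f_M)\Lambda_N+\frac{K^2f_M}M\le\frac{f_M}{2M}\big(r_N\Lambda_N+2K^2\big).
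\end{align*}
On the other hand, \eqref{eq:V2} and \eqref{eq:fN} give $\beta F_M'(\beta)\ge\frac12f_M(1-2K^2/\beta)$. Therefore
\[
F_M(\beta_M)-F_M(\beta_N)\ge\frac{Nf_M}{2M}(\Lambda_M-\Lambda_N)=\frac{f_M}{2M}\big(r_N\Lambda_N+3K^2\big).\qedhere
\]
\end{proof}

In coin tossing, $M(f_N-f_M)=\sum_kM\theta_k^*(1-\theta_k^*)^N$. A most probable class contributes at most $M(1-1/K)^N=O(1/N)$. For each of the other $K-1$ classes, write $1-\theta_k^*=e^{-t/N}$, so that $\theta_k^*\le t/N$. By \eqref{eq:w}, its contribution is at most
\[
\tfrac MN\,te^{-t}\le\tfrac MN\,w\big(1+(1-\theta_k^*)^N\big)\le w\big(1+(1-\theta_k^*)^M\big)+O(1/N).
\]
Summing gives $M(f_N-f_M)\le wf_M+O(1/N)$, uniformly in $\vth^*$. As $f_M\ge1$, Lemma~\ref{lem:fast} applies with $r_N=w+C/N$ for a constant $C=C(K)\ge0$, and $\Lambda_N=\Theta(N^w)$. \qed

\section{Proof of Theorem \ref{thm:inst}}\label{app:inst}

\emph{Bounds on $w_K$.}
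Taking $t_1=\dots=t_{K-1}=1+w$ and $t_K\to\infty$ shows $w_K\ge w$. Put $c=wK/(K-1)<1$. If $|\vt|\le1$, then $\varphi(\vt)\le|\vt|(1-3/e)<0$. If $|\vt|>1$, then by \eqref{eq:w},
\[
\varphi(\vt)\le w\Big(K+\sum_ke^{-t_k}\Big)-c\,(2K-1)e^{-|\vt|}\le cf(\vt).
\]

\emph{Necessity.}
By (A2), $\Lambda_N=\log\beta_N\to\infty$. Let $0<\omega<w_K$. Choose $\vt$ with $\varphi(\vt)/f(\vt)>\omega$, and then $\rho>1$ so close to $1$ that $f(\vt)/f(\rho\vt)>\rho^\omega$. For large $N$, put $N'=\lfloor N/\rho\rfloor$ and consider an instance with
\[
\mu=1/\lceil N'/|\vt|\rceil,\qquad\vth^*=\vt/|\vt| .
\]
The remaining probability is placed on a second instance. For the averaged statement, take instead $1/\mu$ equally probable instances with this same $\vth^*$; the average then equals the value at each of them.

As $N\to\infty$, \eqref{eq:fN} gives $f_{N'}\to f(\vt)$ and $f_N\to f(\rho\vt)$, while $N\mu$ stays bounded. By \eqref{eq:expansion}, the inequality $F_N(\beta_N)\ge F_{N'}(\beta_{N'})$ becomes
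\[
\big(f(\rho\vt)+o(1)\big)\Lambda_N\ge\big(f(\vt)+o(1)\big)\Lambda_{N'} .
\]
Since $N/N'\to\rho$, there is $N_0$ such that
\[
\Lambda_N/N^\omega\ge\Lambda_{N'}/(N')^\omega>0\qquad(N\ge N_0).
\]
Iterating $N\mapsto N'$ until the index drops below $N_0$ bounds $\Lambda_N/N^\omega$ from below by the least of finitely many positive numbers. As $\omega<w_K$ was arbitrary, $\Lambda_N\ge N^{w_K-o(1)}$.

\emph{Attainment.}
Let $r_N$ be the maximum of $w_K$ and $\sup_{\mu,\vth^*}M(f_N-f_M)/f_M$. By \eqref{eq:fN},
\begin{equation}\label{eq:diff}
M(f_N-f_M)=\sum_kMq_k(1-q_k)^N-(2K-1)M\mu(1-\mu)^N .
\end{equation}
This is at most $M\mu\le Mf_M$, so $r_N$ is finite.

We show that $r_N\to w_K$. Take any sequence of parameters with $N\to\infty$, and pass to a subsequence with $Nq_k\to t_k\in[0,\infty]$ for each $k$. If $\vt=\boldsymbol 0$, then \eqref{eq:diff} is at most $M\mu(1-3(1-\mu)^N)$, which is eventually negative. Otherwise, $M(f_N-f_M)/f_M$ converges to $\varphi(\vt)/f(\vt)$, where $e^{-t}$ and $te^{-t}$ are read as $0$ at $t=\infty$. This ratio is continuous on $[0,\infty]^K\setminus\{\boldsymbol 0\}$, because $f(\vt)\ge1-e^{-|\vt|}>0$. It is therefore at most $w_K$.

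Lemma~\ref{lem:fast} now gives a schedule with $\Lambda_N=N^{w_K+o(1)}$ that satisfies (A1) strictly at every step, for every $P$ and every instance. It tends to zero, so (A2) holds as well. \qed

\end{document}
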